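\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Eall}{\mathcal{E}_{all}}
\newcommand{\Etr}{\mathcal{E}_{tr}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\nf}{\mathring{n}}
\newcommand{\Nf}{\mathring{N}}
\newcommand{\af}{\mathring{\alpha}}

\title{A short proof of the generalization bound for FAIRM in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FAIRM algorithm of Li and Zhang searches for features whose second moments are stable across environments and fits a sparse linear predictor on them. Its main guarantee bounds the excess risk in every environment by a multiple of $s\log p/N+t/\sqrt N$. We derive this bound from a single scalar moment inequality, which we also prove, and finite union bounds. The argument uses no nets, chaining or matrix concentration, and it analyses only one of the Lasso fits. The printed theorem needs three qualifications, concerning the range of $t$, the number of environments and the sample split. We show by counterexample that none can be dropped. We also obtain the accompanying minimax lower bound from two Gaussian models.
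\end{abstract}

\section{Introduction}

A predictor trained on a few populations may fail on a new one because it relies on associations that change between them. \citet{LZ} address this problem with FAIRM, which first discards representations with unstable moments and then minimizes the risk over those that remain. Their main result (Theorem 3 there) is a finite-sample guarantee for an efficient version of FAIRM with high-dimensional linear predictors. They pair it with a minimax lower bound (Theorem 4 there). This paper gives elementary and self-contained proofs of both, with the corrections that the first requires.

\subsection{Problem description}

Each environment $e\in\Eall$ specifies the law of a pair $(x^e,y^e)\in\R^p\times\R$, where $p\ge2$. Write
\[
M^e=\E[x^ey^e],\qquad \Sigma^e=\E[x^e(x^e)^\top],\qquad R^e(b)=\E[(y^e-b^\top x^e)^2].
\]
Data are available from $K$ training environments $\Etr\subseteq\Eall$. We observe $n_e$ copies of $(x^e,y^e)$ for each $e\in\Etr$, and all $N=\sum_en_e$ observations are independent. The regression functions need not be linear. The aim is to bound $\max_{e\in\Eall}\{R^e(\hat\beta)-R^e(\beta^*)\}$, where $\hat\beta$ is the output of the algorithm and $\beta^*$ is a best invariant linear predictor, defined in Section \ref{sec2}.

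\subsection{Related works}

Prediction from invariant subsets of features is studied by \citet{PBM} and \citet{Fan}, among others. \citet{Kostin} consider choosing among such subsets when labelled target data are available. The algorithm analysed here is due to \citet{LZ}, as is the observation that an anchor index recovers its invariant set. Their proofs are not included in the arXiv text from which we worked, so we cannot offer a line-by-line comparison. We know of no other proof of their theorem.

Our tools have well-known origins. The moment inequality in Lemma \ref{lem-mom} is a case of Theorem 3.1 of \citet{KC}, who derive it from \citet{Latala}. Our direct proof bounds a moment by a product, in the spirit of the latter paper. The basic inequality for the Lasso is as in \citet{BRT}. Maurey's sampling argument \citep{Pisier} was used by \citet{RZ} and \citet{Oliveira} to reduce restricted eigenvalue bounds to uniform bounds over sparse vectors. We use two independent Maurey samples, which reduces the question to a finite set at once. Weighted union bounds and the absorption of excess risk terms are standard in model selection \citep{Massart,MvdG}. Our main counterexample uses Assouad's method \citep[Chapter 2]{Tsybakov}.

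\subsection{Our contributions}

The proof has one short argument for each step of the algorithm. For screening, an analysis-of-variance identity expresses every statistic through three sums of independent variables, so no inequality for quadratic forms is needed. For estimation, a finite union bound replaces a restricted eigenvalue theorem. For selection, each candidate's fluctuation is charged to its own excess risk, so nothing has to be proved about the competing Lasso fits.

We do not prove Theorem 3 of \citet{LZ} verbatim, because in that form it is false. Our Theorem \ref{thm-main} has the same algorithm, tuning parameters and conclusions, with three qualifications.
\begin{enumerate}
\item[(i)] The printed theorem gives no range for $t$. We require $t\ge\sqrt{\log m}$, where $m\le p+1$ measures the overlap of the anchored sets. This range is sharp in order (Proposition \ref{prop-t}).
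\item[(ii)] There must not be too many very small environments (Condition \ref{cond-K} and Example \ref{ex-K}).
\item[(iii)] The signal strength must be measured with the weights of the fold used for screening (Condition \ref{cond-var} and Example \ref{ex-split}). For an even split this follows from the printed condition.
\end{enumerate}
On the other hand, we do not need the assumption $\log p\lesssim\min_en_e$ of their screening lemma.

\subsection{Organization and notation}

Section \ref{sec2} describes the population benchmark. Section \ref{sec3} states the algorithm, the upper bound and the lower bounds, and Section \ref{sec4} concludes. Appendix \ref{appA} proves the upper bound. Appendix \ref{appB} contains the lower bounds and counterexamples.

We write $\|X\|_{L_q}=(\E|X|^q)^{1/q}$. Sums over $e$ run over $\Etr$. Fix any $A>0$ and put $q_0=(A+7)\log p$. Constants written as $C$ or hidden in $\lesssim$ depend only on $A$ and on the constants in our assumptions. In the risk bounds they may also depend on the Lasso constant $c_\lambda$.

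\section{The full-information benchmark and its properties}
\label{sec2}

In this section we collect the deterministic facts used in the proof. The matrices $\Sigma^e$, $e\in\Etr$, are assumed positive definite.

\subsection{Invariant sets and excess risk}

\begin{definition}[Invariant set]
A set $S\subseteq[p]$ is invariant if $M^e_S$ and $\Sigma^e_{S,S}$ do not depend on $e\in\Eall$. Their common values are denoted by $M_S$ and $\Sigma_{S,S}$.
\end{definition}

For invariant $S$, let $\beta^S$ equal $\Sigma_{S,S}^{-1}M_S$ on $S$ and zero elsewhere, and let $G(S)=M_S^\top\Sigma_{S,S}^{-1}M_S$. Let $S^*$ maximize $G$ over the invariant sets, and put $\beta^*=\beta^{S^*}$.

If $b$ is supported in an invariant set $S$, then
\[
L(b):=R^e(b)-R^e(0)=b_S^\top\Sigma_{S,S}b_S-2b_S^\top M_S
\]
does not depend on $e$. The excess risk $R^e(b)-R^e(\beta^*)$ therefore takes the same value $\Delta(b):=L(b)-L(\beta^*)$ in every environment. Completing the square gives
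\begin{equation}\label{eq-square}
\Delta(b)=(b-\beta^S)_S^\top\Sigma_{S,S}(b-\beta^S)_S+\{G(S^*)-G(S)\},
\end{equation}
and both terms are nonnegative.

\subsection{Anchors and candidate sets}
\label{sec2-2}

\begin{definition}[Anchor and overlap]
An element $j$ of an invariant set $S$ is an anchor of $S$ if every invariant set containing $j$ lies in $S$. A set with an anchor is called anchored. The overlap is
\[
m=1+\max_{j\in[p]}\#\{\text{anchored sets containing }j\}.
\]
\end{definition}

Invariance is a pairwise property: $S$ is invariant exactly when $\{j,k\}$ is invariant for all $j,k\in S$. Let $V=\{j:\{j\}\text{ is invariant}\}$. For $j\in V$ define
\[
C_j=\{k\in V:\{j,k\}\text{ is invariant}\},\qquad
I_j=\begin{cases}C_j&\text{if $C_j$ is invariant},\\ \{j\}&\text{otherwise}.\end{cases}
\]
The set $C_j$ is the union of all invariant sets containing $j$. Hence $j$ is an anchor of an invariant set $S$ if and only if $C_j=S$. In particular $m\le p+1$.

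Let $\calC=\{I_j:j\in V\}$, without repetitions. It has at most $p$ members, all invariant, and it consists of all the anchored sets and some singletons. Each feature thus belongs to at most $m$ members of $\calC$.

\section{FAIRM in linear models}
\label{sec3}

\subsection{The algorithm}

The sample of environment $e$ is split into folds of sizes $\nf_e\ge1$ and $\tilde n_e$, whose totals satisfy $\Nf\asymp\tilde N\asymp N$. Put $\af_e=\nf_e/\Nf$.

Let $W$ be one of the products $x_jy$ or $x_jx_k$. Denote its mean and variance in environment $e$ by $\mu_e$ and $\sigma_e^2$. Let $\bar W_e$ and $\hat\sigma_e^2$ be their first-fold sample versions, both with divisor $\nf_e$. With $\bar\mu=\sum_e\af_e\mu_e$ and $\bar W=\sum_e\af_e\bar W_e$, set
\[
v(W)=\sum_e\af_e(\mu_e-\bar\mu)^2,\qquad
T(W)=\sum_e\af_e\big\{(\bar W_e-\bar W)^2-\hat\sigma_e^2/\nf_e\big\}.
\]
The tuning parameters are
\[
\rho_N=C_0\Gamma/N\quad\text{with}\quad\Gamma=(\log p)^2+\sqrt{K\log p},\qquad \lambda=c_\lambda\sqrt{\log p/N},
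\]
where $C_0$ and $c_\lambda$ are sufficiently large constants. In this notation, Algorithm 1 of \citet{LZ} is as follows.

\begin{description}
\item[Step 1.] Let $\widehat V=\{j:T(x_jy)\le\rho_N\}$. For $j\in\widehat V$, let $\widehat C_j=\{k\in\widehat V:|T(x_jx_k)|\le\rho_N\}$. Set $\widehat I_j=\widehat C_j$ if $|T(x_kx_l)|\le\rho_N$ for all $k,l\in\widehat C_j$, and $\widehat I_j=\{j\}$ otherwise.
\item[Step 2.] For a set $S$, let $\hat b^S$ minimize the pooled first-fold mean squared error plus $\lambda\|b\|_1$ over vectors $b$ supported in $S$. Compute $\hat b^S$ for each distinct set $S$ among the $\widehat I_j$.
\item[Step 3.] Return as $\hat\beta$ the fit with the smallest pooled squared error on the second fold.
\end{description}

\subsection{Theoretical properties}

We state the conditions, one lemma for each step, and then the theorem.

\begin{condition}[Model assumptions]\label{cond-model}
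There are constants $c,\kappa>0$ such that, for all $e\in\Etr$, $q\ge1$ and $u\in\R^p$,
\[
\|y^e\|_{L_q}\le c\sqrt q,\qquad \|u^\top x^e\|_{L_q}\le c\sqrt q\,\|u\|_2,\qquad u^\top\Sigma^eu\ge\kappa\|u\|_2^2.
\]
The diagonal of $\Sigma^e$ is the same for all $e\in\Etr$.
\end{condition}

This is the part of Condition 4.1 of \citet{LZ} that we use, with sub-Gaussianity expressed through moments.

\begin{condition}[Variability of non-invariant sets]\label{cond-var}
Every non-invariant set contains indices $j,k$, possibly equal, with $\max\{v(x_jy),v(x_jx_k)\}\ge\frac32\rho_N$.
\end{condition}

Their Condition 4.2 has threshold $2\rho_N$ and weights the squares $(\mu_e-\bar\mu)^2$ by $n_e/N$. It implies ours whenever $\af_e\ge\frac34n_e/N$ for all $e$. This holds, for example, if $n_e\ge2$ and $\nf_e=\lceil n_e/2\rceil$.

\begin{condition}[Number of small environments]\label{cond-K}
It holds that $\sum_e1/\nf_e\lesssim\Gamma$.
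\end{condition}

This is automatic if $K\lesssim(\log p)^2$ or $K\lesssim(\min_e\nf_e)^2\log p$, and in particular if $K$ is bounded.

\begin{lemma}[Exact screening]\label{lem-screen}
Assume Conditions \ref{cond-model}--\ref{cond-K}. With probability at least $1-p^{-A}/3$, we have $\widehat V=V$ and $\widehat I_j=I_j$ for all $j\in V$.
\end{lemma}

The remaining condition is their Condition 4.3. We count sparsity as $s=\max\{\|\beta^*\|_0,1\}$.

\begin{condition}[The optimal set]\label{cond-anchor}
The maximizer $S^*$ can be chosen so that it is anchored and $s\log p=o(N)$.
\end{condition}

We fix such an $S^*$, so that $S^*\in\calC$ and $m\ge2$. The results below hold as soon as $s\log p/N$ is smaller than a suitable constant.

\begin{lemma}[The Lasso on the optimal set]\label{lem-lasso}
Assume Conditions \ref{cond-model} and \ref{cond-anchor}. With probability at least $1-p^{-A}/3$, we have $\Delta(\hat b^{S^*})\lesssim s\log p/N$.
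\end{lemma}

\begin{lemma}[Selection among arbitrary fits]\label{lem-select}
Assume Conditions \ref{cond-model} and \ref{cond-anchor}. For each $S\in\calC$, let $b^S$ be any nonrandom vector supported in $S$. Let $b^{\widehat S}$ have the smallest second-fold error among them. If $\log m\le t^2\le q_0$, then with probability at least $1-\exp(-t^2)$,
\[
\Delta(b^{\widehat S})\le3\min_{S\in\calC}\Delta(b^S)+C\Big(\frac t{\sqrt N}+\frac{\log p}N\Big).
\]
\end{lemma}

Lemma \ref{lem-select} places no bound on the vectors $b^S$. This is useful because the competing sets carry no sparsity assumption, and their Lasso fits may be inaccurate.

\begin{theorem}[Generalization bound]\label{thm-main}
Assume Conditions \ref{cond-model}--\ref{cond-anchor}. Then
\begin{equation}\label{eq-recover}
\P\big(\widehat I_j=S^*\text{ for some }j\big)\ge1-p^{-A}.
\end{equation}
For every $t\ge\sqrt{\log m}$, with probability at least $1-p^{-A}-\exp(-t^2)$, the support of $\hat\beta$ is invariant and
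\begin{equation}\label{eq-main}
\max_{e\in\Eall}\{R^e(\hat\beta)-R^e(\beta^*)\}\lesssim\frac{s\log p}N+\frac t{\sqrt N}.
\end{equation}
\end{theorem}

If the anchored sets are disjoint or bounded in number, then $m$ is bounded, and (\ref{eq-main}) holds for all $t\ge1$ after enlarging the constant. A value $t\asymp\sqrt{\log p}$, which corresponds to the rate in Corollary 1 of \citet{LZ}, is always allowed.

\subsection{Minimax lower bounds}

For a family $\calP$ of laws indexed by $\Eall$, \citet{LZ} use the loss $r(b,\calP)$ that equals $\Delta(b)$ if $b$ has invariant support and $\infty$ otherwise. Their class $\Xi(s,\rho,\sigma^2)$ consists of the families satisfying the model assumptions for which $\|\beta^*\|_0\le s$, every non-invariant set is already non-invariant across $\Etr$, and
\[
\operatorname{Var}(y^e\mid x^e)\le\sigma^2,\qquad \E\big[\{\E[y^e\mid x^e]-(x^e)^\top\beta^*\}^2\big]\le\rho\qquad\text{for all }e\in\Eall.
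\]
We take $K\ge2$ and $\sigma>0$. The constants in the model assumptions are taken to admit standard Gaussian features and centred Gaussian responses of variance at most $1+2\sigma^2$.

\begin{theorem}[Lower bound in expectation]\label{thm-lower}
For $\rho\ge1$ and $1\le s\le c_1N/\log p$,
\[
\inf_{\hat\beta}\sup_{\calP\in\Xi(s,\rho,\sigma^2)}\E_{\calP}[r(\hat\beta,\calP)]\ge1+\sigma^2\ge\min\{1,c_1^{-1}\}\Big(\frac{\sigma^2s\log p}N+\frac1{\sqrt N}\Big).
\]
\end{theorem}

This gives Theorem 4 of \citet{LZ}. It also shows that the infinite penalty prevents the expected loss from tending to zero. The sharpness of (\ref{eq-main}) should therefore be judged in probability, as in the next result.

\begin{proposition}[Sharpness of the range of $t$]\label{prop-t}
For large $k$, let $p=2k+2^k$, $N=4p^3$ and $K=2$. There are families $\calP_\omega$, $\omega\in\{\pm1\}^k$, with $s=k$ and $m=2^{k-1}+1$, which satisfy both our conditions and those of \citet{LZ} with absolute constants, such that
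\[
\inf_{\hat\beta}\max_\omega\P_\omega\Big(r(\hat\beta,\calP_\omega)\ge\frac1{200}\sqrt{k/N}\Big)\ge\frac18.
\]
\end{proposition}

In these families $s\log p/N=o(N^{-1/2})$, and by Lemma \ref{lem-screen} the algorithm returns an invariant support with probability tending to one. If $t\to\infty$ with $t=o(\sqrt{\log m})$, then (\ref{eq-main}) fails for some $\omega$ with probability at least $1/8-o(1)$. The unrestricted statement would make this probability tend to zero.

\section{Discussion}
\label{sec4}

Once screening is exact, all environments share the criterion $L$, and the rest of the analysis concerns a single risk function. The same observation gives the bound for general function classes in Theorem 1 of \citet{LZ}. In their notation, suppose that all empirical cross moments and second moments are within $\rho_{1,n}/2$ and $\rho_{2,n}/2$ of their means. Their diversity condition and the triangle inequality then identify the empirical feasible set with the invariant one. On that set the pooled empirical version of $L$ has error at most $\rho_{1,n}+\rho_{2,n}/2$, so its minimizer has excess risk at most $2\rho_{1,n}+\rho_{2,n}$.

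Condition \ref{cond-K} is needed only because $\hat\sigma_e^2$ is biased. If every $\nf_e\ge2$ and the algorithm uses the divisor $\nf_e-1$ in $\hat\sigma^2_e$, the term $\sum_e\sigma_e^2/\nf_e$ in (\ref{eq-T}) below disappears. Theorem \ref{thm-main} then holds for any number of environments.

\appendix

\section{Proof of the generalization bound}
\label{appA}

\subsection{A scalar inequality}

\begin{lemma}[Moments of independent sums]\label{lem-mom}
Let $\nu\in\{1,2\}$, and let $X_1,\dots,X_n$ be independent and centred with $\|X_i\|_{L_k}\le k^\nu$ for all $k\ge1$. For $a\in\R^n$ and $q\ge1$,
\[
\Big\|\sum_ia_iX_i\Big\|_{L_q}\le C\big(\sqrt q\,\|a\|_2+q^\nu\|a\|_\infty\big).
\]
The same bound, with $3C$ in place of $C$, holds for $|\sum_ia_iX_i|$ with probability at least $1-\exp(-q)$.
\end{lemma}

\begin{proof}
We may assume $a\ne0$ and, by rounding up, that $q$ is an even integer. Both $k^k/k!$ and $k^2$ are at most $\exp(k)$, so $\E|X_i|^k/k!\le8^kq^{(\nu-1)(k-2)}$ for $2\le k\le q$. Put $1/\tau=16(\|a\|_2/\sqrt q+q^{\nu-1}\|a\|_\infty)$. In the multinomial expansion of the $q$th power, terms in which some $X_i$ has exponent one have mean zero. Hence
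\[
\frac{\tau^q}{q!}\E\Big(\sum_ia_iX_i\Big)^q
\le\prod_i\Big(1+\sum_{k=2}^q|\tau a_i|^k\frac{\E|X_i|^k}{k!}\Big)
\le\prod_i(1+128\tau^2a_i^2)\le\exp(q/2),
\]
where the middle step sums a geometric series of ratio at most $1/2$. The $L_q$ norm is thus at most $2q/\tau$. Markov's inequality gives the second claim.
\end{proof}

In particular, let $W_1,\dots,W_n$ be independent with $\|W_i\|_{L_k}\le Dk$ for all $k\ge1$. For $1\le q\le n$,
\begin{equation}\label{eq-mean}
\Big|\frac1n\sum_i(W_i-\E W_i)\Big|\le CD\sqrt{q/n}\quad\text{with probability at least }1-\exp(-q).
\end{equation}
By Condition \ref{cond-model} and the Cauchy--Schwarz inequality, this applies to products $y\,u^\top x$ with $D\lesssim\|u\|_2$, and to products $(u^\top x)(u'^\top x)$ with $D\lesssim\|u\|_2\|u'\|_2$.

\subsection{Proof of Lemma \ref{lem-screen}}

Fix a product $W$, and write $T=T(W)$ and $v=v(W)$. Let
\[
\theta_e=\sqrt{\nf_e}\,(\mu_e-\bar\mu),\qquad Z_e=\sqrt{\nf_e}\,(\bar W_e-\mu_e),\qquad Q_e=Z_e^2-\hat\sigma_e^2,
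\]
so that $\|\theta\|_2^2=\Nf v$. The identity $\sum_e\nf_e(\bar W_e-\bar W)^2=\sum_e\nf_e(\bar W_e-\bar\mu)^2-\Nf(\bar W-\bar\mu)^2$ gives
\[
\Nf(T-v)=2\sum_e\theta_eZ_e-\Big(\sum_e\sqrt{\af_e}\,Z_e\Big)^2+\sum_eQ_e.
\]
Each of the three sums has independent terms. Lemma \ref{lem-mom} gives $\|Z_e\|_{L_k}\lesssim k$. Since $\hat\sigma_e^2$ is at most the sample mean of $W^2$, we also have $\|Q_e\|_{L_k}\lesssim k^2$. Moreover $\E Z_e=0$ and $\E Q_e=\sigma_e^2/\nf_e$.

Apply Lemma \ref{lem-mom} with $q=q_0$ to the three sums, centring the last and using $\nu=2$ for it. This yields
\begin{equation}\label{eq-T}
\Big|\Nf(T-v)-\sum_e\frac{\sigma_e^2}{\nf_e}\Big|\le C\Big(q_0\sqrt{\Nf v}+q_0^2+\sqrt{Kq_0}\Big)\le\frac{\Nf v}6+C'\Gamma.
\end{equation}
There are at most $2p^2$ products, so (\ref{eq-T}) holds for all of them outside an event of probability at most $6p^2\exp(-q_0)\le p^{-A}/3$. By Condition \ref{cond-K}, for large $C_0$ it implies
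\begin{equation}\label{eq-T2}
|T-v|\le v/6+\rho_N/5.
\end{equation}
Thus $|T|\le\rho_N$ when $v=0$, and $T>\rho_N$ when $v\ge\frac32\rho_N$.

If $j\in V$, then $v(x_jy)=0$. If $j\notin V$, then Condition \ref{cond-var} for $\{j\}$ gives $v(x_jy)\ge\frac32\rho_N$, because $v(x_j^2)=0$. Hence $\widehat V=V$. Likewise, for $j,k\in V$, the value $v(x_jx_k)$ is zero if $\{j,k\}$ is invariant and is at least $\frac32\rho_N$ otherwise. All pairwise tests in Step 1 are therefore correct, and $\widehat I_j=I_j$. \qed

\subsection{Proof of Lemma \ref{lem-lasso}}

Let $\widehat\Sigma$ and $g$ be the pooled first-fold averages of $xx^\top$ and $x(y-x^\top\beta^*)$, and let $\bar\Sigma=\E\widehat\Sigma$. For $j\in S^*$, the summands of $g_j$ are centred, by the invariance of $S^*$. Condition \ref{cond-model} gives $\|M^e\|_2\lesssim1$ for $e\in\Etr$, and hence $\|\beta^*\|_2\lesssim1$.

Let $\mathcal U$ be the set of sums of $s$ signed standard basis vectors, with repetitions allowed, so that $|\mathcal U|\le(2p)^s$. Apply (\ref{eq-mean}) with $q=q_0$ to each $g_j$, $j\in S^*$, and with $q=q_0+2s\log(2p)$ to each pair in $\mathcal U$. For large $c_\lambda$, outside an event of probability at most $(p+1)\exp(-q_0)\le p^{-A}/3$,
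\begin{equation}\label{eq-finite}
\|g_{S^*}\|_\infty\le\lambda/4,\qquad |u^\top(\widehat\Sigma-\bar\Sigma)u'|\le\epsilon\|u\|_2\|u'\|_2\quad\text{for all }u,u'\in\mathcal U,
\end{equation}
where $\epsilon=C\sqrt{s\log p/N}\le\kappa/34$.

Assume (\ref{eq-finite}). Let $J$ be the support of $\beta^*$ and let $h=\hat b^{S^*}-\beta^*$, which we may take to be nonzero. Comparing the Lasso objective at $\hat b^{S^*}$ and at $\beta^*$ gives $h^\top\widehat\Sigma h\le2g^\top h+\lambda(2\|h_J\|_1-\|h\|_1)$. Since $h$ is supported in $S^*$,
\begin{equation}\label{eq-basic}
h^\top\widehat\Sigma h+\frac\lambda2\|h\|_1\le2\lambda\sqrt s\,\|h\|_2.
\end{equation}
In particular, $\|h\|_1\le4\sqrt s\,\|h\|_2$.

Keep the data fixed. Let $U$ be the average of $s$ independent vectors, each equal to $\|h\|_1\operatorname{sign}(h_j)$ times the $j$th basis vector with probability $|h_j|/\|h\|_1$. Then $U$ is a multiple of an element of $\mathcal U$. Writing $\E'$ for expectation over this sampling, we have
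\[
\E'U=h,\qquad \E'\|U\|_2^2\le\|h\|_2^2+\|h\|_1^2/s\le17\|h\|_2^2.
\]
If $U'$ is an independent copy of $U$, then (\ref{eq-finite}) gives
\[
|h^\top(\widehat\Sigma-\bar\Sigma)h|=\big|\E'[U^\top(\widehat\Sigma-\bar\Sigma)U']\big|\le\epsilon\,(\E'\|U\|_2)^2\le\frac\kappa2\|h\|_2^2.
\]
Hence $h^\top\widehat\Sigma h\ge\frac\kappa2\|h\|_2^2$, and (\ref{eq-basic}) yields $\|h\|_2\le4\lambda\sqrt s/\kappa$. By (\ref{eq-square}), $\Delta(\hat b^{S^*})\lesssim\|h\|_2^2\lesssim s\log p/N$. \qed

\subsection{Proof of Lemma \ref{lem-select}}

Let $B>0$ be a constant with $\|M^e\|_2^2\le B$ for $e\in\Etr$. For $S\in\calC$, put
\[
w_S=\|M_S\|_2^2/B\in[0,1],\qquad q_S=t^2+1+\log\min\{m/w_S,\,p\},
\]
with $m/0=\infty$. Each feature lies in at most $m$ candidates, so $\sum_Sw_S\le m$. Therefore
\[
\sum_{S\in\calC}\exp(-q_S)\le\exp(-t^2-1)\sum_{S\in\calC}\Big(\frac{w_S}m+\frac1p\Big)\le\exp(-t^2).
\]
We have $q_S\lesssim\log p$. Since $w\log(1/w)\le1$, we also have $w_Sq_S\le t^2+2+\log m\lesssim t^2$.

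Write $\Delta_S=\Delta(b^S)$. By (\ref{eq-square}),
\[
\|b^S\|_2\le\|\beta^S\|_2+\sqrt{\Delta_S/\kappa}\lesssim\sqrt{w_S}+\sqrt{\Delta_S}.
\]
Let $\tilde L(b)$ be the pooled second-fold average of $(b^\top x)^2-2y\,b^\top x$. Then $\widehat S$ minimizes $\tilde L(b^S)$, and $\E\tilde L(b^S)=L(b^S)$ by invariance. Apply (\ref{eq-mean}) with $q=q_S$ and $D\lesssim\|b^S\|_2+\|b^S\|_2^2$. With probability at least $1-\exp(-t^2)$, every $S\in\calC$ satisfies
\[
|\tilde L(b^S)-L(b^S)|\le C\sqrt{q_S/N}\,\big(\sqrt{w_S}+\sqrt{\Delta_S}+\Delta_S\big)\le\Delta_S/2+\delta,
\]
where $\delta=C'(t/\sqrt N+\log p/N)$. The last step uses $C\sqrt{q_S\Delta_S/N}\le\Delta_S/4+C^2q_S/N$ and $C\sqrt{q_S/N}\le1/4$. It follows that $\Delta_{\widehat S}-\Delta_S\le(\Delta_{\widehat S}+\Delta_S)/2+2\delta$ for every $S\in\calC$. Equivalently, $\Delta_{\widehat S}\le3\Delta_S+4\delta$. \qed

\subsection{Proof of Theorem \ref{thm-main}}

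On the event of Lemma \ref{lem-screen}, Step 1 produces exactly the collection $\calC$, which contains $S^*$. This proves (\ref{eq-recover}) and the invariance of the support.

Now condition on the first fold. Apply Lemma \ref{lem-select} with $b^S=\hat b^S$ and with $\min\{t,\sqrt{q_0}\}$ in place of $t$, which is allowed because $q_0\ge\log m$. Its failure probability is at most $\exp(-t^2)+p^{-A}/3$. When the events of all three lemmas occur,
\[
\Delta(\hat\beta)\le3\Delta(\hat b^{S^*})+C\Big(\frac t{\sqrt N}+\frac{\log p}N\Big)\lesssim\frac{s\log p}N+\frac t{\sqrt N}.
\]
The left side equals $R^e(\hat\beta)-R^e(\beta^*)$ for every $e\in\Eall$. \qed

\section{Lower bounds and counterexamples}
\label{appB}

\subsection{Proof of Theorem \ref{thm-lower}}

Let $y^e=a_ex_1^e+\sigma\varepsilon^e$, where $(x^e,\varepsilon^e)$ is standard Gaussian. In $\calP_0$, take $a_e=1$ for one training environment and $a_e=0$ for all other environments. The invariant sets are then those omitting feature 1, and $\beta^*=0$. In $\calP_1$, take $a_e=\sqrt{1+\sigma^2}$ for all $e$, so that every set is invariant. Both families belong to $\Xi(s,\rho,\sigma^2)$.

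An estimator with finite expected loss under $\calP_0$ has $\hat\beta_1=0$ almost surely. The data have a positive Lebesgue density under both families, so $\hat\beta_1=0$ almost surely under $\calP_1$ as well. There its loss is $\|\hat\beta-\beta^*\|_2^2\ge1+\sigma^2$. The second inequality follows from $s\log p/N\le c_1$. \qed

\subsection{Proof of Proposition \ref{prop-t}}

Index the features by the pairs $(l,\eta)\in[k]\times\{\pm1\}$ and the vectors $\omega\in\{\pm1\}^k$. Let $S_\omega=\{\omega\}\cup\{(l,\omega_l):l\in[k]\}$. Put $H_{ij}=0$ if some $S_\omega$ contains both $i$ and $j$, and $H_{ij}=1$ otherwise.

Take $\Eall=\Etr=\{+,-\}$, with $N/4$ observations in each fold of each environment. With $\gamma=1/(4\sqrt N)$, let $M^\omega$ have entry $k^{-1/2}+\gamma\eta\omega_l$ at $(l,\eta)$ and zero at the other $2^k$ features. Under $\calP_\omega$, let
\[
y^\pm\sim N(0,1),\qquad x^\pm\mid y^\pm\sim N\big(y^\pm M^\omega,\ I\pm H/(2p)\big).
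\]
Both environments have cross moment $M^\omega$, and $\Sigma^\pm=I\pm H/(2p)+M^\omega(M^\omega)^\top$.

The matrix $H$ has zero diagonal and operator norm at most $p$, and $\|M^\omega\|_2\le2$. This gives the model assumptions. A set $S$ is invariant exactly when $H_{S,S}=0$, that is, when it lies in some $S_{\omega'}$. The anchored sets are the $S_{\omega'}$, with anchors $\omega'$, so $m=2^{k-1}+1$. If $H_{ij}=1$, then $v(x_ix_j)=1/(4p^2)$, which exceeds $2\rho_N$ for large $k$. Condition \ref{cond-K} holds because $K=2$.

For invariant $S$, put $u_S=\|M_S^\omega\|_2^2\in[0,4]$. Then $\Sigma_{S,S}^{-1}M^\omega_S=M_S^\omega/(1+u_S)$ and $G(S)=u_S/(1+u_S)$. With $d$ denoting Hamming distance,
\[
u_{S_\omega}-u_{S_{\omega'}}=4\gamma\,d(\omega,\omega')/\sqrt k.
\]
Thus $S_\omega$ is optimal, $s=k$, and Condition \ref{cond-anchor} holds.

Given an estimator $\hat\beta$, choose $\hat\omega$ so that $S_{\hat\omega}$ contains its support, and choose $\hat\omega$ arbitrarily if this is impossible. The derivative of $u/(1+u)$ is at least $1/25$ on $[0,4]$. By (\ref{eq-square}), in either case,
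\begin{equation}\label{eq-hamming}
r(\hat\beta,\calP_\omega)\ge\frac{d(\omega,\hat\omega)}{25\sqrt{kN}}.
\end{equation}

Flipping one coordinate of $\omega$ changes $M^\omega$ by a vector of squared length $8\gamma^2$. Since $I\pm H/(2p)\succeq I/2$, the Kullback--Leibler divergence between the two laws of the data is at most $8N\gamma^2=1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$. For uniformly random $\omega$, each coordinate of $\hat\omega$ is therefore wrong with probability at least $1/4$. So $\E\,d(\omega,\hat\omega)\ge k/4$. As $d\le k$, it follows that $\P(d(\omega,\hat\omega)\ge k/8)\ge1/8$, and (\ref{eq-hamming}) completes the proof. \qed

\subsection{The two qualifications on screening}

In both examples, $(x^e,\varepsilon^e)$ is standard Gaussian, $\Eall=\Etr$ and $p\to\infty$. The printed conditions of \citet{LZ} hold, yet the probability in (\ref{eq-recover}) tends to zero.

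\begin{example}[Many small environments]\label{ex-K}
Take $K=p$, $\nf_e=\tilde n_e=\lceil\log p\rceil$ and $y^e=x_1^e+\varepsilon^e$. Every set is invariant, and $\operatorname{Var}(x_jy)\ge2$. Inequality (\ref{eq-T}) used only Condition \ref{cond-model}. It shows that, with probability tending to one,
\[
\Nf\,T(x_jy)\ge2p/\lceil\log p\rceil-C'\Gamma>C_0\Gamma\quad\text{for all }j.
\]
Step 1 then discards every feature.
\end{example}

\begin{example}[An uneven split]\label{ex-split}
Take $K=2$, $n_1=n_2=30p$, $\nf_1=p$ and $\nf_2=15p$. Let $y^e=x_1^e+\sqrt{8\rho_N}\,\mathbf 1\{e=1\}x_2^e+\varepsilon^e$. The invariant sets are those omitting feature 2. With the full-sample weights $(1/2,1/2)$, the variability of $M_2^e$ about any centre is at least $2\rho_N$, as the printed condition requires. However, $v(x_2y)\le\rho_N/2$, and $v=0$ for every other product. By (\ref{eq-T2}), with probability tending to one, every $\widehat I_j$ equals $[p]$, which is not invariant.
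\end{example}

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{BRT}
Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

\bibitem[Fan et~al.(2023)]{Fan}
Fan, J., C. Fang, Y. Gu, and T. Zhang (2023). Environment invariant linear least squares. arXiv:2303.03092.

\bibitem[Kostin et~al.(2026)]{Kostin}
Kostin, J., K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang (2026). How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.

\bibitem[Kuchibhotla and Chakrabortty(2018)]{KC}
Kuchibhotla, A. K. and A. Chakrabortty (2018). Moving beyond sub-Gaussianity in high dimensional statistics: applications in covariance estimation and linear regression. arXiv:1804.02605.

\bibitem[Lata{\l}a(1997)]{Latala}
Lata{\l}a, R. (1997). Estimation of moments of sums of independent real random variables. \emph{Annals of Probability} 25, 1502--1513.

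\bibitem[Li and Zhang(2024)]{LZ}
Li, S. and L. Zhang (2024). FAIRM: Learning invariant representations for algorithmic fairness and domain generalization with minimax optimality. arXiv:2404.01608.

\bibitem[Massart(2007)]{Massart}
Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

\bibitem[Mitchell and van de Geer(2009)]{MvdG}
Mitchell, C. and S. van de Geer (2009). General oracle inequalities for model selection. \emph{Electronic Journal of Statistics} 3, 176--204.

\bibitem[Oliveira(2013)]{Oliveira}
Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

\bibitem[Peters et~al.(2016)]{PBM}
Peters, J., P. B\"uhlmann, and N. Meinshausen (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B} 78, 947--1012.

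\bibitem[Pisier(1981)]{Pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Rudelson and Zhou(2013)]{RZ}
Rudelson, M. and S. Zhou (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Transactions on Information Theory} 59, 3434--3447.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
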